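\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\eig}{\operatorname{eig}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\db}{\bar\partial}

\title{Generic Controllability of\\ Sparse Linear Ensemble Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We solve the generic controllability problem for real, smooth, sparse linear ensemble systems over a closed interval. For every structurally controllable sparsity pattern, and for a residual set of ensembles with that pattern, uniform controllability is equivalent to two conditions. First, any $m+1$ individual systems are simultaneously controllable, where $m$ is the number of inputs. Second, a finite combinatorial process, which we call flooding, carries every input into every face of the planar graph formed by the spectrum. We also characterize the patterns for which the first condition alone is generically sufficient: every strong component accessible from only one input must be a cycle. Genericity cannot be dropped, since there is an open set of ensembles in which the controllable ones are residual and the uncontrollable ones are dense.
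\end{abstract}

\section{Introduction}

This paper determines when a typical sparse linear ensemble system is controllable. We begin with the problem and then explain where it comes from.

Let $\Sigma:=[0,1]$, and consider
\begin{equation}\label{eq:sys}
\dot x(t,\sigma)=A(\sigma)x(t,\sigma)+B(\sigma)u(t),\qquad \sigma\in\Sigma,
\end{equation}
with $x(t,\sigma)\in\R^n$ and with one input $u(t)\in\R^m$ shared by all $\sigma$. The ensemble is \emph{uniformly controllable} if such inputs can steer any continuous profile $x(0,\cdot)$ arbitrarily close, in the supremum norm, to any other. A digraph $G$ specifies which entries of $A$ and $B$ may be nonzero. We seek a necessary and sufficient condition for uniform controllability that is valid for generic smooth pairs $(A,B)$ with this pattern.

Structural controllability of a single system is useful because one controllable realization of a pattern forces almost all realizations to be controllable~\cite{Lin}. For ensembles, Chen~\cite{Chen} characterized the patterns that have a controllable realization. He then asked how large the set of these realizations is, and stated two conjectures on its interior. This set is never dense. The existence theorem therefore does not decide whether a given population of networks is controllable, even a typical one.

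There is an obvious necessary condition: all finite subensembles must be controllable. This implication is the reason why continuum ensembles serve in~\cite{Chen} as models of scalable multi-agent systems. Its converse can fail, because eigenvalues may enclose holes in the complex plane and obstruct polynomial approximation. We identify exactly which holes matter for generic ensembles, and how the answer depends on the pattern.

Sufficient conditions for uniform controllability were given by Helmke and Sch\"onlein~\cite{HS}. Dirr and Sch\"onlein~\cite{DS} proved a spectral decomposition theorem under the assumption that the spectral sets do not separate the plane, and showed that this assumption matters. Reductions to finite-dimensional rank tests, based on Stone--Weierstrass arguments, appear for classes of ensembles in~\cite{LZT,MCL}. Later structural results concern the existence of controllable realizations for averaged control~\cite{CG,MCG} and for switched ensembles~\cite{Yin}. We know of no earlier criterion that covers generic multi-input ensembles with complex spectrum, even without sparsity constraints.

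The main result is Theorem~\ref{thm:main}. The spectrum of a generic ensemble is a finite planar graph, and $G$ determines which sets of inputs may cross each of its arcs. A generic ensemble is uniformly controllable if and only if its finite subensembles are controllable and all inputs, starting from infinity, can reach all faces. Theorem~\ref{thm:graph} characterizes the patterns for which finite subensembles alone generically decide controllability. They include the unconstrained pattern whenever $m\ge2$. Proposition~\ref{prop:open} confirms Chen's two conjectures, which is elementary, and shows that controllability can be generic in an open set without being robust anywhere in it.

Several ideas in the proofs are borrowed. The use of functions without meromorphic continuation to obtain density goes back to Douglas, Shapiro, and Shields~\cite{DSS}. We solve a Riemann--Hilbert problem by patching local solutions, in the spirit of R\"ohrl~\cite{Rohrl}, with the $\db$-methods of Vekua~\cite{Vekua}. The finiteness properties of generic smooth functions are due to Grigoriev~\cite{Grig} and Le Gal~\cite{LeGal}.

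Section~\ref{sec:prelim} collects preliminaries. The results are stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:concl} concludes, and an Appendix treats $\mathrm L^p$-controllability.

\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Notations.}
We assume $n,m\ge1$ and write $[m]:=\{1,\dots,m\}$ and $\chi(\lambda,\sigma):=\det(\lambda I-A(\sigma))$. Smooth means $\mathrm C^\infty$. A set is \emph{residual} if it contains a dense $G_\delta$ set, and a property is \emph{generic} if it holds on a residual set.

\subsection{Sparsity Patterns}

As in~\cite{Chen}, a pattern is a digraph $G$ with state-nodes $\alpha_1,\dots,\alpha_n$ and control-nodes $\beta_1,\dots,\beta_m$, the latter without incoming edges. A real pair $(A,B)$ is \emph{compliant} with $G$ if $a_{ij}\equiv0$ unless $\alpha_j\alpha_i$ is an edge, and $b_{ij}\equiv0$ unless $\beta_j\alpha_i$ is an edge. Let $\V^\infty(G)$ be the Fr\'echet space of smooth compliant pairs, and $\V_*^\infty(G)$ the subset of uniformly controllable ones.

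The pattern satisfies \emph{condition-A} if every state-node is accessible from a control-node and the state-nodes can be covered by disjoint cycles. Such a cover is a \emph{Hamiltonian decomposition}; self-arcs count as cycles. By~\cite{Chen}, $\V_*^\infty(G)\neq\varnothing$ if and only if condition-A holds.

A \emph{strong component} will always mean a strong component of the subgraph induced by the state-nodes. For such a component $C$, put
\[
S(C):=\{j\in[m]\mid C\text{ is accessible from }\beta_j\}.
\]
Up to a permutation, a compliant $A$ is block triangular with one diagonal block for each strong component. Thus each simple eigenvalue belongs to one component.

\subsection{Controllability}

By~\cite{Trig}, system~\eqref{eq:sys} is uniformly controllable if and only if the columns of $A^kB$, $k\ge0$, span a dense subspace of $\mathrm C^0(\Sigma,\R^n)$. Equivalently, no nonzero complex row-vector measure $\mu$ on $\Sigma$ satisfies
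\begin{equation}\label{eq:ann}
\int_\Sigma d\mu\,A^kB=0\qquad\text{for all }k\ge0 .
\end{equation}

A finite subensemble $\{\sigma_1,\dots,\sigma_q\}$ is the parallel connection of the corresponding systems. By the Hautus test, it is uncontrollable exactly when there are $\lambda\in\C$ and rows $\xi_a$, not all zero, with $\xi_aA(\sigma_a)=\lambda\xi_a$ and $\sum_a\xi_aB(\sigma_a)=0$. Any $m+1$ vectors in $\C^m$ are dependent. Hence all finite subensembles are controllable once those of size at most $m+1$ are.

\begin{lemma}\label{lem:robust}
Let $A$ be $\mathrm C^1$ and $B$ continuous. Suppose that each $(A(\sigma),B(\sigma))$ is controllable, that distinct parameters have disjoint spectra, and that $\partial_\sigma\chi\ne0$ wherever $\chi=0$. Then all finite subensembles are controllable. The hypotheses persist under $\mathrm C^1\times\mathrm C^0$-small perturbations, and on a slightly larger interval to which the pair extends.
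\end{lemma}

\begin{proof}
The first claim is the Hautus test. The last two hypotheses say that $\chi(\lambda,\sigma)$ has no common zero with the divided difference $(\chi(\lambda,\sigma)-\chi(\lambda,\sigma'))/(\sigma-\sigma')$, extended continuously to $\sigma=\sigma'$. Persistence follows by compactness.
\end{proof}

\subsection{Definable Functions}

We use o-minimality~\cite{vdD} to exclude infinite oscillation and contact of infinite order. In an o-minimal expansion of the real field, definable subsets of $\R$ are finite unions of points and intervals. Definable sets have finite stratifications, and continuous definable maps are piecewise trivial. If the structure is \emph{polynomially bounded}, a definable germ $f$ at $0^+$ is either zero or satisfies $s^K\le|f(s)|\le s^{-K}$ for some $K$. In particular, a nonzero smooth definable germ has a nonzero Taylor series.

Real-analytic functions on $\Sigma$ are definable in such a structure. The following known result gives the same for generic smooth functions.

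\begin{lemma}\label{lem:legal}
A generic finite tuple of smooth functions on $\Sigma$ is definable in a polynomially bounded o-minimal expansion of the real field.
\end{lemma}

For one function, Le Gal~\cite{LeGal} proves that generically the algebras of germs it generates are quasianalytic, and deduces o-minimality. The structures generated by such algebras are polynomially bounded; see~\cite{RSW} and~\cite[Theorem~A]{RS}. Tuples are obtained by restricting one function to disjoint closed subintervals. This restriction is a continuous open surjection of separable Fr\'echet spaces, so it takes residual sets to residual sets.

\section{Problem Formulation and Main Results}\label{sec:results}

We describe $\V_*^\infty(G)$ up to a meager set. The description uses a finite diagram, which we introduce first.

\subsection{The Spectral Diagram and Flooding}\label{ssec:diagram}

\begin{definition}
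A smooth pair $(A,B)$ is \textbf{tame} if it is definable in a polynomially bounded o-minimal structure and if, for all but finitely many $\sigma$, the eigenvalues of $A(\sigma)$ are simple and have nonzero derivatives.
\end{definition}

For example, a real-analytic pair is tame as soon as the last property holds at one point.

Fix a tame pair, and let $\Gamma:=\bigcup_\sigma\eig A(\sigma)$. The projection of the definable curve $\{\chi=0\}$ onto $\Gamma$ has finite fibers, since no eigenvalue is constant on an interval. By piecewise triviality, there is a finite set $N\subset\Gamma$ of \emph{vertices} such that $\Gamma\setminus N$ has finitely many components, called \emph{arcs}, with the following properties.
\begin{enumerate}
\item Each arc $e$ is a smooth open arc. There are diffeomorphisms $\sigma_1<\dots<\sigma_q$ from $e$ onto open subintervals of $(0,1)$, called its \emph{branches}, such that $\lambda\in e$ is an eigenvalue of $A(\sigma)$ exactly for $\sigma=\sigma_a(\lambda)$. Each $A(\sigma_a(\lambda))$ has simple spectrum.
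\item For each $a$, a fixed row $\xi_a(\lambda)$ of the adjugate of $\lambda I-A(\sigma_a(\lambda))$ vanishes nowhere on $e$. It is a left eigenvector.
\item Let $E_e(\lambda)$ be the $q\times m$ matrix with rows $\xi_a(\lambda)B(\sigma_a(\lambda))$. Each minor of $E_e$ vanishes either everywhere or nowhere on $e$.
\end{enumerate}
The finitely many components of $\C\setminus\Gamma$ are the \emph{faces}. Each arc has a face on either side, possibly the same one. The \emph{label} of a branch is $S_a:=S(C)$, where $C$ is the strong component to which its eigenvalue belongs.

A \emph{circuit} of $e$ is a minimal set $Q\subseteq[m]$ indexing linearly dependent columns of $E_e(\lambda)$. Circuits do not depend on $\lambda\in e$.

\begin{definition}
Start with $Z(\Omega)=[m]$ on the unbounded face and $Z(\Omega)=\varnothing$ on all other faces. Whenever a circuit of an arc is contained in the set $Z$ on one side of the arc, add its elements to the set $Z$ on the other side. Continue until nothing changes. This process is called \textbf{flooding}. It is \textbf{complete} if it ends with $Z(\Omega)=[m]$ for every face.
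\end{definition}

The rule is monotone, so the outcome does not depend on the order of the steps. Adding vertices does not affect it either.

\subsection{A Necessary and Sufficient Condition}

\begin{theorem}\label{thm:main}
Let $G$ satisfy condition-A. There is a residual set $\mathcal R\subseteq\V^\infty(G)$ of tame pairs such that $(A,B)\in\mathcal R$ is uniformly controllable if and only if the following hold:
\begin{itemize}
\item[F1.] Every subensemble of at most $m+1$ individual systems is controllable.
\item[F2.] Flooding is complete.
\end{itemize}
For pairs in $\mathcal R$, the circuits of an arc are the minimal sets $Q$ that meet fewer than $|Q|$ of its labels $S_1,\dots,S_q$. Moreover, each uncontrollable pair in $\mathcal R$ has a neighborhood of uncontrollable pairs.
\end{theorem}

We refer to F1 and F2 together as \emph{condition-F}. Item F2 is combinatorial: for pairs in $\mathcal R$, it depends only on the planar diagram and its labels. Consider an arc with one branch, labeled $S$. An input outside $S$ crosses it freely, while inputs in $S$ cross only in pairs.

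The theorem is derived from the following statement, which applies to individual pairs.

\begin{theorem}\label{thm:tame}
Let $(A,B)$ be tame. If it is uniformly controllable, then it satisfies condition-F. If it satisfies condition-F, then there is a smooth real diagonal matrix $h(\sigma)$ such that $(A,Be^{\epsilon h})$ is uniformly controllable for all sufficiently small $\epsilon\ne0$.
\end{theorem}

A closed curve on which each arc has a single branch labeled $\{j\}$ stops input $j$. The next example shows a less obvious obstruction.

\begin{example}
Let $m=2$. Take the circle $|z+1|=2$ with the part $\{\re z>0,\ |\im z|<\frac12\}$ removed, and assign to it the row $(1,0)$. Assign $(0,1)$ to its mirror image in the imaginary axis. Assign $(1,1)$ to the two segments $\{\im z=\pm1,\ |\re z|\le1\}$, and $(1,2)$ to the segment $\{\re z=0,\ |\im z|\le\frac32\}$. Translate these five curves by $5\mathrm i$ and parameterize each at constant speed by $\lambda(\sigma)$. For each curve form the block
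\[
\begin{bmatrix}\re\lambda&-\im\lambda\\ \im\lambda&\re\lambda\end{bmatrix},
\]
with an input matrix consisting of the assigned row above a zero row. The parallel connection is tame. It satisfies F1, because the curves cross only in pairs and the rows at each crossing are independent.

There are four bounded faces in the upper half-plane: a left face, a right face, and two triangles. The left face receives only input $2$, the right face only input $1$, and the triangles nothing. By Theorem~\ref{thm:tame}, the ensemble is not uniformly controllable, although no closed curve carries a single label. If the vertical segment is deleted, the left and right faces merge and flooding is complete.
\end{example}

\subsection{Patterns for Which Finite Subensembles Suffice}

\begin{theorem}\label{thm:graph}
Let $G$ satisfy condition-A.
\begin{enumerate}
\item If every strong component $C$ with $|S(C)|=1$ is a cycle, then a generic pair in $\V^\infty(G)$ is uniformly controllable if and only if it satisfies F1.
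\item Otherwise, $\V^\infty(G)$ contains a nonempty open set of pairs that satisfy F1 and are not uniformly controllable.
\end{enumerate}
\end{theorem}

Here a component is a cycle if it has no edges besides those of one cycle. Item~1 applies whenever every state-node is accessible from two control-nodes. In that case holes in the spectrum are generically irrelevant.

\subsection{Openness}

For $0\le k,\ell\le\infty$, let $\V^{k,\ell}(G)$ be the space of compliant pairs in $\mathrm C^k\times\mathrm C^\ell$, and $\V_*^{k,\ell}(G)$ its uniformly controllable part. The statement on interiors in item~1 below was conjectured in~\cite{Chen}.

\begin{proposition}\label{prop:open}
\begin{enumerate}
\item Let $G$ satisfy condition-A. Then $\V_*^{k,\ell}(G)$ has nonempty interior if and only if $k\ge1$. It is never dense.
\item For the unconstrained pattern with $n=m=2$, there is a nonempty open subset of $\V^\infty(G)$ in which the uniformly controllable pairs are residual and the other pairs are dense.
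\end{enumerate}
\end{proposition}

\section{Analysis and Proofs of Main Results}\label{sec:proofs}

The analysis has four parts:
\begin{enumerate}
\item Section~\ref{ssec:nec} proves that condition-F is necessary for tame pairs. Incomplete flooding gives a solvable Riemann--Hilbert problem, and hence an annihilating measure.
\item Section~\ref{ssec:suf} proves the second half of Theorem~\ref{thm:tame}.
\item Section~\ref{ssec:gen} describes generic diagrams and proves Theorem~\ref{thm:main}.
\item Sections~\ref{ssec:graph} and~\ref{ssec:open} prove Theorem~\ref{thm:graph} and Proposition~\ref{prop:open}.
\end{enumerate}

\subsection{Necessity of Condition-F}\label{ssec:nec}

\begin{proposition}\label{prop:nec}
A tame, uniformly controllable pair satisfies condition-F.
\end{proposition}

Fix a tame pair, and let $Z$ be the final state of flooding. For a face $\Omega$, put
\[
V(\Omega):=\{f\in\C^m\mid f_j=0\text{ for }j\in Z(\Omega)\},
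\]
and let $\pi_\Omega$ be the coordinate projection onto $V(\Omega)$. Let $W_e(\lambda)$ be the range of $E_e(\lambda)^\top$. Orient the arcs, and use subscripts $+$ and $-$ for the left and right sides.

\begin{lemma}\label{lem:J}
After adding finitely many vertices, each arc carries a smooth invertible $m\times m$ matrix $J_e$, given by a rational formula in the entries of $E_e$, such that $\pi_+J_e-\pi_-$ has range in $W_e$.
\end{lemma}

\begin{proof}
The annihilator of $V_\pm+W_e$ consists of the vectors in $\ker E_e$ supported in $Z_\pm$. It is spanned by the kernel vectors whose supports are circuits contained in $Z_\pm$. Flooding has stopped, so $Z_+$ and $Z_-$ contain the same circuits. Hence $V_++W_e=V_-+W_e$.

Let $P$ be a matrix with kernel $W_e$. Then $P\pi_+$ and $P\pi_-$ have the same range, so column operations transform one into the other. This gives $J_e$. Gaussian elimination produces both $P$ and $J_e$ by one of finitely many rational formulas, according to which pivots vanish. By o-minimality, we can subdivide the arcs so that one formula applies on each.
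\end{proof}

We next examine a vertex $z_0$, in polar coordinates $z-z_0=re^{\mathrm i\theta}$. Arcs may be tangent there and $J_e$ may degenerate, but only to finite order.

\begin{lemma}\label{lem:exp}
Near $z_0$, the arc ends are curves $\gamma_i=\{\theta=\theta_i(r)\}$ with
\[
\theta_1<\dots<\theta_d<\theta_{d+1}:=\theta_1+2\pi .
\]
There are positive integers $p,K_0$ such that $\theta_{i+1}-\theta_i\ge r^{K_0}$ for small $r$, and such that $\theta_i$ and the restrictions of $r^{K_0}J_e^{\pm1}$ to $\gamma_i$ are smooth functions of $r^{1/p}$ up to $r=0$.
\end{lemma}

\begin{proof}
Along an arc end, each branch tends monotonically to some $\sigma_0$. The discriminant of $\chi$ has a nonzero Taylor series at $\sigma_0$. Thus the formal roots of $\chi$, as power series in $s=|\sigma-\sigma_0|^{1/n!}$, are distinct. The actual roots are then smooth in $s$ (compare~\cite{Rainer}). Indeed, substitute for $\lambda$ a truncation of a formal root at a high order $K$, plus $s^Ky$. After division by a power of $s$, the implicit function theorem applies to $y$.

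By polynomial boundedness, $\lambda-z_0=s^\kappa u(s)$ with $\kappa\ge1$, $u$ smooth, and $u(0)\ne0$. So $r^{1/\kappa}=s|u(s)|^{1/\kappa}$ is a smooth coordinate. Taking a common multiple $p$ of these exponents makes $\theta_i$ and $E_e$ smooth in $r^{1/p}$. The denominators of $J_e^{\pm1}$ and the gaps between consecutive arc ends are nonzero and definable, so they vanish to finite order.
\end{proof}

A \emph{section} is a continuous function $F$ on $\C\setminus\Gamma$ such that:
\begin{itemize}
\item $F$ takes values in $V(\Omega)$ on each face $\Omega$;
\item $F$ extends continuously to either side of each arc $e$, and $F_+-F_-\in W_e$.
\end{itemize}
Sections over open subsets of $\C$ are defined in the same way. Multiplying a section by a continuous function on $\C$ gives a section. We want a nonzero holomorphic section, and first construct nearly holomorphic ones at the vertices.

\begin{lemma}\label{lem:vertex}
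Near $z_0$ there are a matrix $\Phi$ whose columns are sections, smooth up to either side of each arc, a matrix $\Xi$, and a number $K$ such that
\[
\Phi\Xi=\pi_\Omega\ \text{ on each face }\Omega,\qquad \Phi,\ \Xi=O(r^{-K}),\qquad \db\Phi=O(r^{K}).
\]
\end{lemma}

\begin{proof}
Let $\Delta_i$ be the sector between $\theta_i$ and $\theta_{i+1}$, and $\pi_i$ the projection of its face, with $\pi_0:=\pi_d$. On $\gamma_i$, let $J_i$ be $J_e$ or $J_e^{-1}$, chosen so that $\pi_iJ_i-\pi_{i-1}$ has range in $W_e$. We use the coordinate $w=\log r+\mathrm i\theta$.

Let $L$ be a large integer. Along $\gamma_i$, the function $e^{w/p}$ is smooth in $r^{1/p}$ with a simple zero. Taylor expansion therefore gives a Laurent polynomial $\hat J_i$ in $e^{w/p}$ such that, along $\gamma_i$,
\begin{equation}\label{eq:trunc}
J_i-\hat J_i=O(r^L),\qquad \tfrac{d}{dr}(J_i-\hat J_i)=O(r^{L-1}).
\end{equation}
Call a function \emph{moderate} if, on each strip of bounded $\im w$, it is $O(r^{-K})$ as $r\to0$, with $K$ independent of $L$. The implied constant may depend on $L$. For large $L$, the matrices $\hat J_i^{\pm1}$ are moderate, because Lemma~\ref{lem:exp} and~\eqref{eq:trunc} bound their pole orders. Define
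\[
(\mathcal T\Psi)(w):=(\hat J_d\cdots\hat J_1\Psi)(w+2\pi\mathrm i).
\]

\smallskip\noindent\emph{Step 1: a fixed point of a power of $\mathcal T$.}
Put $M:=p\,m!$, $\omega:=w/(2\pi\mathrm iM)$, and $t:=e^{w/M}=e^{2\pi\mathrm i\omega}$. Then
\[
(\mathcal T^M\Psi)(w)=U(w)\Psi(w+2\pi\mathrm iM),
\]
where $U$ is a Laurent polynomial in $e^{w/p}$ and $U^{\pm1}$ are moderate. By Puiseux's theorem, the eigenvalues of $U$ are meromorphic in $t$. Their leading terms $ct^\kappa$ have $|\kappa|$ bounded independently of $L$.

Choose $0<\delta<\frac12$ so that the discs $|\zeta-ct^\kappa|\le\delta|ct^\kappa|$ belonging to distinct leading terms are disjoint for small $t$. Their interiors contain the eigenvalues. Near each disc define, with principal logarithms,
\[
f(\zeta,w):=\exp\Big(-\omega\log\frac{\zeta}{ct^\kappa}-\omega\log c-\pi\mathrm i\kappa\,\omega(\omega-1)\Big).
\]
Replacing $\omega$ by $\omega+1$ shows that $\zeta f(\zeta,w+2\pi\mathrm iM)=f(\zeta,w)$. Hence the holomorphic matrix $X(w):=f(U(w),w)$ satisfies $\mathcal T^MX=X$.

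On a strip, $\re\omega$ is bounded and $|\im\omega|=|\log r|/(2\pi M)$. Also,
\[
\re\big(-\pi\mathrm i\kappa\,\omega(\omega-1)\big)=\pi\kappa(2\re\omega-1)\im\omega .
\]
Thus $f^{\pm1}$ are moderate. By Cramer's rule, so is the resolvent of $U$ on the boundary circles. The Cauchy integral formula shows that $X^{\pm1}$ are moderate.

\smallskip\noindent\emph{Step 2: averaging.}
For $0\le j<M$, set $\Psi^{(j)}:=\sum_{k=0}^{M-1}\mathcal T^k(t^jX)$. Each $\Psi^{(j)}$ is fixed by $\mathcal T$. Since $\mathcal T^k(t^jX)=e^{2\pi\mathrm ijk/M}t^j\mathcal T^kX$, we have
\[
\sum_{j=0}^{M-1}t^{-j}\Psi^{(j)}=MX .
\]
So $\Psi_0:=[\Psi^{(0)},\dots,\Psi^{(M-1)}]$ is moderate and has a moderate right inverse. The same holds for $\Psi_i:=\hat J_i\cdots\hat J_1\Psi_0$. Moreover, $\Psi_d(w+2\pi\mathrm i)=\Psi_0(w)$.

\smallskip\noindent\emph{Step 3: correcting the jumps.}
Let $\rho$ be smooth, equal to $1$ near $0$ and to $0$ on $[\frac12,\infty)$. On $\Delta_i$ put
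\[
D_i:=\rho\Big(\frac{\theta-\theta_i(r)}{r^{K_0}}\Big)\,\big[(J_i-\hat J_i)\Psi_{i-1}\big]_{\theta=\theta_i(r)},\qquad \Phi:=\pi_i(\Psi_i+D_i).
\]
The jump of $\Phi$ across $\gamma_i$ is $(\pi_iJ_i-\pi_{i-1})\Psi_{i-1}$, so its columns are sections. By~\eqref{eq:trunc} and Cauchy's estimates, $D_i$ and its first derivatives are $O(r^{L-K})$, with $K$ independent of $L$. Enlarge $K$ to bound the moderate quantities above, and take $L>2K$. Then $\Psi_i+D_i$ has a right inverse $\Xi=O(r^{-K})$, and $\db\Phi=\pi_i\db D_i=O(r^K)$.
\end{proof}

\begin{lemma}\label{lem:section}
If flooding is incomplete, there is a nonzero holomorphic section $F$ with $F(z)=O(\operatorname{dist}(z,N)^{-K})$ for some $K$.
\end{lemma}

\begin{proof}
We first choose local matrices $\Phi_k$. At a vertex use Lemma~\ref{lem:vertex}. Near a point of a face $\Omega$ use $\pi_\Omega$. Near a point of an arc use $\pi_-$ on the right and $\pi_+\tilde J_e$ on the left, where $\tilde J_e$ is a smooth invertible extension of $J_e$.

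The complement of the unbounded face is compact. Choose finitely many smooth cutoffs $\rho_k$, supported in these neighborhoods, such that the interiors of the sets $\{\rho_k=1\}$ cover it and each vertex lies in only one support. Let $\Phi$ be the concatenation of the matrices $\rho_k\Phi_k$. Using at each point a block with $\rho_k=1$, we obtain a measurable $\Xi$ with $\Phi\Xi=\pi_\Omega$. It is bounded away from the vertices and obeys Lemma~\ref{lem:vertex} near them. On the unbounded face $\Phi=0$, and we take $\Xi=0$. Thus $\Theta:=\Xi\,\db\Phi$, computed on the faces, is a bounded square matrix with compact support, and $\db\Phi=\Phi\Theta$ on each face.

We now solve $\db Y=-\Theta Y$ on $\C$. Let $\mathcal C$ denote convolution with $1/(\pi z)$. The operator $y\mapsto\mathcal C(\Theta y)$ is compact on the continuous vector functions over a large closed disc~\cite{Vekua}. Hence
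\[
y+\mathcal C(\Theta y)=P
\]
is solvable for all $P$ in a subspace of finite codimension of the vector polynomials. The equation extends each solution to $\C$. In all but finitely many degrees, every vector is the leading coefficient of such a $P$. We therefore obtain a continuous square matrix $Y$ with $\db Y=-\Theta Y$ and $Y=z^k(I+o(1))$ at infinity.

The entries of $Y$ are locally in $\mathrm W^{1,4}$, so $\db\det Y=-(\operatorname{tr}\Theta)\det Y$. Thus $e^{\mathcal C(\operatorname{tr}\Theta)}\det Y$ is a nonzero entire function, and $Y$ is invertible off a discrete set. The columns of $\Phi Y$ are sections. They are holomorphic on the faces because $\db(\Phi Y)=0$. Since some $V(\Omega)$ is nonzero, some column is nonzero.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nec}]
Item F1 follows by restricting profiles to finite sets. By the Hautus test, it implies that each $E_e(\lambda)$ has full row rank.

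Suppose that F2 fails, and take $F$ from Lemma~\ref{lem:section}. On each arc, $(F_+-F_-)^\top=yE_e$ for a unique continuous row $y=(y_1,\dots,y_q)$. Nonzero minors of $E_e$ vanish to finite order at the vertices. After multiplying $F$ by a nonzero polynomial vanishing to high order on $N$, we may thus assume that $F$ and $y$ are bounded. The arcs have finite length, so
\begin{equation}\label{eq:Lambda}
\Lambda(f):=\sum_e\int_e\sum_a y_a(\lambda)\,\xi_a(\lambda)f(\sigma_a(\lambda))\,d\lambda
\end{equation}
is a bounded functional on $\mathrm C^0(\Sigma,\C^n)$.

The function $F$ has compact support. Its distributional $\db$-derivative is given by its jumps, the vertices contributing nothing because $F$ is bounded. Cauchy's formula gives, for $z\notin\Gamma$,
\[
\Lambda\big((zI-A)^{-1}B\big)=\int_\Gamma\frac{(F_+-F_-)^\top}{z-\lambda}\,d\lambda=-2\pi\mathrm i\,F(z)^\top .
\]
Since $F\not\equiv0$, we have $\Lambda\ne0$. Since $F=0$ near infinity, $\Lambda(A^kB)=0$ for all $k$. This contradicts uniform controllability.
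\end{proof}

\subsection{Sufficiency of Condition-F up to Perturbation}\label{ssec:suf}

\begin{proposition}\label{prop:suf}
Let a tame pair satisfy condition-F. There is a smooth real $h=\diag(h_1,\dots,h_m)$ such that $(A,Be^{\epsilon h})$ is uniformly controllable for all small $\epsilon\neq0$.
\end{proposition}

We use two classical facts about smooth arcs~\cite{Priv}. The Cauchy transform of a finite measure on the arc has nontangential limits almost everywhere from both sides, and their difference is a constant multiple of the density of the measure with respect to $d\lambda$. A holomorphic function with zero nontangential limits on a set of positive length vanishes identically (Luzin--Privalov).

\begin{proof}
Let $\Sigma_0$ be the finite set of $\sigma$ for which $A(\sigma)$ has an eigenvalue in $N$.

\smallskip\noindent\emph{Construction of $h$.}
Consider a triple consisting of an arc $e$, a side of $e$, and a circuit $Q$ of $e$. Let $\Omega$ be the face on that side. Let $c(\lambda)\in\ker E_e(\lambda)$ be a smooth vector with support exactly $Q$.

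The holomorphic functions on $\Omega$ with finite nontangential limits almost everywhere on that side of $e$ form an integral domain. Let $\mathbb K$ be its field of fractions. By Luzin--Privalov, elements of $\mathbb K$ also have finite limits almost everywhere. For an open subarc $\gamma\subseteq e$, define the $\mathbb K$-vector space
\[
R(\gamma):=\Big\{f\in\mathbb K^Q\ \Big|\ \sum_{j\in Q}c_jf_j=0\text{ a.e. on }\gamma\Big\}.
\]
It grows as $\gamma$ shrinks. Choose $\gamma$ so that its dimension is maximal. Then
\begin{equation}\label{eq:stable}
R(\gamma')=R(\gamma)\qquad\text{for every open subarc }\gamma'\subseteq\gamma .
\end{equation}

There are finitely many triples, and the branches of an arc are injective and pointwise distinct. We can therefore shrink the subarcs so that the closures of all the intervals $\sigma_a(\gamma)$, over all triples and branches, are disjoint from one another and from $\Sigma_0$. For each triple choose nonzero smooth real functions $\eta_j$, $j\in Q$, with disjoint compact supports in $\gamma$. Set
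\[
h_j(\sigma_a(\lambda)):=\eta_j(\lambda)\qquad(\lambda\in\gamma,\ j\in Q,\ 1\le a\le q),
\]
and let $h_j=0$ wherever it has not been defined.

Write $B^\epsilon:=Be^{\epsilon h}$, and let $E_e^\epsilon$ be the corresponding matrices. They differ from $E_e$ only on a compact subset of $\Gamma\setminus N$. By F1, they have full row rank for small $\epsilon$. Fix such an $\epsilon\ne0$.

\smallskip\noindent\emph{The transform of an annihilating measure.}
Let $\mu$ satisfy~\eqref{eq:ann} for $(A,B^\epsilon)$. The row vector
\[
F(z):=\int_\Sigma d\mu\,(zI-A)^{-1}B^\epsilon
\]
is holomorphic off $\Gamma$ and vanishes on the unbounded face. On an arc $e$, let $v_a(\lambda)$ be the right eigenvector with $\xi_av_a=1$. Let $\nu_a$ be the scalar measure $d\mu\,v_a$, transported to $e$ by $\sigma_a^{-1}$, and put $\nu:=(\nu_1,\dots,\nu_q)$. Separating the poles of the resolvent gives, near any point of $e$,
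\begin{equation}\label{eq:local}
F(z)=\int_{e'}\frac{d\nu(\lambda)\,E_e^\epsilon(\lambda)}{z-\lambda}+\text{a holomorphic function},
\end{equation}
where $e'$ is a small subarc around that point. So the limits $F_\pm$ exist almost everywhere on $e$, and $F_+-F_-$ lies in the row space of $E_e^\epsilon$.

\smallskip\noindent\emph{Proof that $F_j\equiv0$ on $\Omega$ whenever $j\in Z(\Omega)$.}
We use induction on the steps of flooding. Take a triple as above, and suppose that $F_j\equiv0$ on the opposite side for all $j\in Q$. On $\gamma$, the vector with entries $e^{-\epsilon\eta_j}c_j$, $j\in Q$, and zeros elsewhere lies in $\ker E_e^\epsilon$. The limits from the chosen side therefore satisfy
\[
\sum_{j\in Q}e^{-\epsilon\eta_j}c_jF_j=0\qquad\text{a.e. on }\gamma .
\]
All $\eta_j$ vanish on some subarc of $\gamma$. By~\eqref{eq:stable}, $\sum_jc_jF_j=0$ almost everywhere on the whole of $\gamma$. Subtracting, and using the disjointness of the supports, we get $(e^{-\epsilon\eta_j}-1)c_jF_j=0$ almost everywhere on $\{\eta_j\ne0\}$. By Luzin--Privalov, $F_j\equiv0$ on $\Omega$ for each $j\in Q$.

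\smallskip\noindent\emph{Proof that $\mu=0$.}
By F2, $F$ vanishes off $\Gamma$, which has zero area. Applying $\db$ to~\eqref{eq:local} gives $d\nu\,E_e^\epsilon=0$. Full row rank then gives $\nu=0$. Near a point of $\Sigma\setminus\Sigma_0$, the right eigenvectors form a continuous basis, and $d\mu$ annihilates each of them. So $\mu$ is supported on $\Sigma_0$. There $B^\epsilon=B$, and this finite subensemble is controllable by F1. Hence $\mu=0$.
\end{proof}

Propositions~\ref{prop:nec} and~\ref{prop:suf} prove Theorem~\ref{thm:tame}.

\subsection{Diagrams of Generic Pairs}\label{ssec:gen}

Call an arc \emph{radial} if it lies on a line through the origin.

\begin{proposition}\label{prop:gen}
Let $G$ satisfy condition-A. A generic pair in $\V^\infty(G)$ has the following properties:
\begin{enumerate}
\item It is tame.
\item The circuits of each arc are the minimal sets $Q$ meeting fewer than $|Q|$ of its labels.
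\item Each arc with more than one branch is radial.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Item 1.}
Let $X_j\subseteq\R^n$ be the coordinate subspace of the nodes accessible from $\beta_j$. It is invariant under compliant matrices. Let $\mathcal U$ be the set of constant compliant matrices with $n$ distinct nonzero eigenvalues whose restriction to each $X_j$ is controllable by some compliant $j$th input column. Each requirement is Zariski open. The first can be met on a Hamiltonian decomposition. The others can be met by Lin's theorem~\cite{Lin}, since the nodes spanning $X_j$ are accessible and covered by disjoint cycles. So $\mathcal U$ is open and dense.

Let $\xi$ be a left eigenvector of a matrix in $\mathcal U$, with eigenvalue belonging to $C$. It restricts to a nonzero functional on $X_j$ exactly when $j\in S(C)$. By the Hautus test,
\begin{equation}\label{eq:support}
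\xi b\ne0\text{ for some compliant $j$th column }b\iff j\in S(C).
\end{equation}

At a rational $\sigma\in(0,1)$, require that $A(\sigma)\in\mathcal U$ and that all eigenvalues have nonzero derivative. This is a Zariski open condition on $(A(\sigma),A'(\sigma))$, met when $A'(\sigma)=A(\sigma)\in\mathcal U$. Generically it holds at all these rationals, and the pair is definable by Lemma~\ref{lem:legal}. The condition then fails at only finitely many $\sigma$, so the pair is tame. We add the eigenvalues at these points to $N$.

\smallskip\noindent\emph{Item 2.}
Consider distinct points $s_1,\dots,s_k$, with $s_1$ rational, such that the matrices $A(s_a)$ lie in $\mathcal U$ and have a common eigenvalue. Let $\xi_a$ and $C_a$ be the corresponding eigenvectors and components. We require that
\begin{equation}\label{eq:minor}
\det\big[\xi_a\,b_{j_l}(s_a)\big]_{a,l=1}^k\ne0\qquad\text{for all distinct }j_a\in S(C_a),
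\end{equation}
where $b_j$ is the $j$th column of $B$.

The pairs violating this requirement form an $F_\sigma$ set. Indeed, the violation is a closed condition once $s_1$ is fixed, the points are separated by a fixed distance, and the matrices $A(s_a)$ are confined to a compact subset of $\mathcal U$. For a fixed $A$ as in item~1, there are only countably many determinants~\eqref{eq:minor}. By~\eqref{eq:support}, each is a nonzero polynomial in the free entries of $B(s_1),\dots,B(s_k)$. A generic $B$ makes all of them nonzero. The requirement thus defines a dense $G_\delta$ set of pairs.

Each branch takes rational values on a dense subset of its arc. So a minor of $E_e$ is nonzero if its rows can be matched to its columns within the labels. Otherwise it vanishes by~\eqref{eq:support}. Hall's theorem gives item~2.

\smallskip\noindent\emph{Item 3.}
Fix rationals $s\in(0,1)$ and $\delta>0$. Let $\mathcal Y$ be the set of pairs with the following two properties. The eigenvalues of $A(s)$, listed with multiplicity, are at distance at least $\delta$ from each other and from $0$. One of them has $|\im(\lambda'/\lambda)|\ge\delta$ and is also an eigenvalue of some $A(\sigma)$ with $|\sigma-s|\ge\delta$. The set $\mathcal Y$ is closed.

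If $\mathcal Y$ had interior, its interior would contain a tame pair. Replace $A$ in that pair by $e^{x\rho(\sigma)}A(\sigma+y\rho(\sigma))$, where $\rho$ equals $1$ near $s$ and is supported in $(0,1)\cap(s-\delta,s+\delta)$. The eigenvalues at $s$ become $e^x\lambda(s+y)$. If $\im(\lambda'/\lambda)\ne0$ at $s$, this is a local diffeomorphism in $(x,y)$, so it avoids the original $\Gamma$ for almost all small $(x,y)$. The other eigenvalues keep $|\im(\lambda'/\lambda)|<\delta$. The perturbed pair is thus outside $\mathcal Y$, a contradiction.

A generic pair lies in none of these countably many sets. On an arc with two or more branches, $\lambda'/\lambda$ is then real on a dense subset. Hence $\arg\lambda$ is constant on that arc.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a profile and a tolerance. The pairs for which the span of the columns of the $A^kB$ comes strictly within that tolerance of the profile form an open set. By separability, $\V_*^\infty(G)$ is a $G_\delta$ set. Consequently $\overline{\V_*^\infty(G)}\setminus\V_*^\infty(G)$ is an $F_\sigma$ set with empty interior, and is meager.

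Let $\mathcal R$ be the residual set of Proposition~\ref{prop:gen} with this meager set removed. A controllable pair in $\mathcal R$ satisfies condition-F by Proposition~\ref{prop:nec}. A pair in $\mathcal R$ satisfying condition-F lies in $\overline{\V_*^\infty(G)}$ by Proposition~\ref{prop:suf}, because $Be^{\epsilon h}$ is compliant. It is therefore controllable. Finally, an uncontrollable pair in $\mathcal R$ lies outside that closure.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:graph}}\label{ssec:graph}

\begin{proof}[Proof of item 1]
We show that F2 holds throughout $\mathcal R$. An eigenvalue belonging to a cycle of length $k$ satisfies $\lambda^k\in\R$, so its arcs are radial. By Proposition~\ref{prop:gen}, a nonradial arc therefore has one branch, belonging to a component that is not a cycle. By hypothesis its label has at least two elements, so its circuits cover $[m]$. If $Z=[m]$ on one side of such an arc, the same holds on the other.

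Each face meets an open ray from the origin that avoids the vertices and radial arcs and meets $\Gamma$ in finitely many points. Following this ray inward from infinity shows that $Z=[m]$ on that face.
\end{proof}

For item~2 we need a controllable constant pair at which two eigenvalues collide.

\begin{lemma}\label{lem:collision}
Let $G$ satisfy condition-A, and let $C$ be a strong component that is not a cycle. There are compliant constant pairs $(M(c),B)$, affine in $c\in\R$, a real rational function $R$, and numbers $c_0\in\R$, $\lambda_0>0$ with the following properties:
\begin{enumerate}
\item The pair $(M(c_0),B)$ is controllable, and $M(c_0)$ is invertible.
\item We have $\det(\lambda I-M(c))=P_0(\lambda)(R(\lambda)-c)$ for a polynomial $P_0$. The roots of $R-c$ are eigenvalues of the block of $C$.
\item The number $\lambda_0$ is a double root of $R-c_0$. Every multiple eigenvalue of $M(c_0)$ has the form $\zeta\lambda_0$, where $\zeta$ is a root of unity, $R(\zeta\lambda)\equiv R(\lambda)$, and $P_0(\zeta\lambda_0)\ne0$.
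\end{enumerate}
\end{lemma}

\begin{proof}
Contract the cycles of a Hamiltonian decomposition, and run a depth-first search from $\beta_1,\dots,\beta_m$ in turn. Keep the cycles, and one edge of $G$ for each edge of the search forest. This gives disjoint trees of cycles, each with its own input. Add one more edge of $C$, as follows.
\begin{itemize}
\item[(a)] If one cycle covers $C$, add a chord of it, possibly a self-arc.
\item[(b)] Otherwise the contraction of $C$ contains a directed cycle. The search then has a back edge in $C$, from a cycle to a proper ancestor. Add that edge.
\end{itemize}
The added edge creates exactly one new cycle. Let $\mathcal I$ index the old cycles that it meets. Give the added edge weight $c$. In the $i$th old cycle, of length $n_i$, give weight $a_i\ne0$ to an edge outside the new cycle. Give all other retained edges weight $1$. The cycle expansion of the determinant gives item~2, with
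\[
R(\lambda)=\lambda^{-s}\prod_{i\in\mathcal I}(\lambda^{n_i}-a_i),\qquad P_0(\lambda)=\lambda^s\prod_{i\notin\mathcal I}(\lambda^{n_i}-a_i),
\]
where $s$ is $\sum_{i\in\mathcal I}n_i$ minus the length of the new cycle.

A single-input system is controllable if and only if the transfer functions to its nodes are linearly independent. Suppose that a controllable block with characteristic polynomial $g$ is fed by a node with transfer function $T\neq0$. The new transfer functions form a basis of $\{Tf/g\mid\deg f<\deg g\}$. Comparing poles shows that independence is preserved if, at each root of $g$, one of the following holds:
\begin{itemize}
\item[(i)] $T$ is nonzero there, and no earlier transfer function has a pole there;
\item[(ii)] $T$ has a pole there, of maximal order among the earlier transfer functions.
\end{itemize}
Transfer functions through chordless cycles are monomials divided by products of the $\lambda^{n_i}-a_i$. They have no zeros other than the origin.

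\smallskip\noindent\emph{Case (a).}
Here $R=(\lambda^k-a)/\lambda^s$ with $0<s<k$. Take $a=1-k/s$, $\lambda_0=1$, and $c_0=k/s$. The nonzero critical points of $R$ are the $k$th roots of unity, and they are nondegenerate. Those with value $c_0$ also satisfy $\zeta^s=1$, so they are symmetries of $R$.

In the chorded cycle, every node except the tail of the chord has one outgoing edge. Hence every entry of a left eigenvector is a nonzero multiple of the entry at that tail. So this block is controllable from any node. Choose the other $a_i$ in tree order, so that the roots of $\lambda^{n_i}-a_i$ avoid those of $R-c_0$ and all zeros and poles of earlier transfer functions. Then (i) always holds, and items~1 and~3 follow.

\smallskip\noindent\emph{Case (b).}
Start with $c=0$ and with $a_i=1$ for two indices in $\mathcal I$. Choose the other radii $|a_i|^{1/n_i}$ distinct and different from $1$. One of the two special cycles is an ancestor of the other, so (i) or (ii) always holds. Thus item~1 holds at this point and near it.

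The only multiple eigenvalues at this point are the common roots of the two special factors. They are nondegenerate critical points of $R$, and so continue as analytic functions $\lambda_k(a)$ of $a=(a_i)_{i\in\mathcal I}$. Let $\lambda_0(a)$ be the real one near $1$, and set $c_0:=R(\lambda_0(a))$. It is nonzero when the two special radii differ. Any multiple eigenvalue of $M(c_0)$ is some $\lambda_k(a)$ with $R(\lambda_k(a))=c_0$.

Choose a nearby $a$ with $c_0\neq0$ at which each of these equalities either fails or holds identically in $a$. In the second case, differentiation in $a_i$ gives
\[
\frac{c_0}{\lambda_k^{n_i}-a_i}=\frac{c_0}{\lambda_0^{n_i}-a_i}\qquad(i\in\mathcal I).
\]
So $\zeta:=\lambda_k/\lambda_0$ satisfies $\zeta^{n_i}=1$ for all $i\in\mathcal I$. Equality of the critical values then gives $\zeta^s=1$. This proves item~3.
\end{proof}

\begin{proof}[Proof of item 2 of Theorem~\ref{thm:graph}]
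Apply Lemma~\ref{lem:collision} to a component $C$ that is not a cycle and has $S(C)=\{j\}$. For $0<\eta\ll\epsilon\ll1$, put
\[
c(\sigma):=c_0-\eta R''(\lambda_0)\,\sigma(1-\sigma),\qquad A(\sigma):=e^{\epsilon\sigma}M(c(\sigma)).
\]
All individual systems are controllable. Their eigenvalues stay in disjoint small discs around the distinct eigenvalues of $M(c_0)$.

Near $\log\lambda_0$, write $R(e^w)=c_0+R''(\lambda_0)\psi(w)^2$, where $\psi$ is a holomorphic coordinate that is real on $\R$. The two eigenvalues near $\lambda_0$ satisfy
\[
\log\lambda=\epsilon\sigma+\psi^{-1}\big(\pm\mathrm i\sqrt{\eta\sigma(1-\sigma)}\big).
\]
They are nonreal conjugates for $0<\sigma<1$, and are real and distinct just outside $[0,1]$. On $[0,1]$, the real part of the last term is an analytic function of $\eta\sigma(1-\sigma)$. The pairs in the other discs are rotations of this pair. So, in every disc, the eigenvalues have a common modulus whose logarithmic derivative is $\epsilon+O(\eta)>0$.

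Distinct parameters in $[0,1]$ therefore have disjoint spectra, and $\partial_\sigma\chi\ne0$ at simple eigenvalues. Double eigenvalues occur only at $\sigma=0,1$. There $\partial_\sigma\chi$ is a nonzero multiple of $c'(\sigma)\ne0$. By Lemma~\ref{lem:robust}, we can enlarge the interval slightly, rescale it to $\Sigma$, and obtain an open set $\mathcal O\subseteq\V^\infty(G)$ on which the hypotheses of that lemma hold. In particular, F1 holds on $\mathcal O$.

Shrinking $\mathcal O$, we may assume that the two eigenvalues of the block of $C$ near $\lambda_0$ are real at both ends of $\Sigma$ and nonreal somewhere in between. Over the closure of a maximal interval on which they are nonreal, they trace a Jordan curve. For a pair in $\mathcal O\cap\mathcal R$, each arc of this curve has one branch, labeled $\{j\}$. No circuit of such an arc contains $j$, so F2 fails. By Theorem~\ref{thm:main}, this pair has a neighborhood in $\mathcal O$ of uncontrollable pairs.
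\end{proof}

\subsection{Proof of Proposition~\ref{prop:open}}\label{ssec:open}

\begin{proof}[Proof of item 1]
If $k=0$, a small reparameterization makes $A$ constant on a subinterval, and then F1 fails. So the interior is empty.

Take the trees of cycles from Lemma~\ref{lem:collision}, without the added edge, with all $a_i>0$ and with distinct radii. Call this pair $(M,B)$, and let $b$ be the sum of the columns of $B$. Then $(M,b)$ is controllable and $M$ has simple nonzero eigenvalues. As in~\cite{Chen}, put $A(\sigma)=(1+\epsilon\sigma)M$ with $\epsilon>0$ small. By Lemma~\ref{lem:robust}, every pair close to $(A,b)$ in $\mathrm C^1\times\mathrm C^0$ is pointwise controllable and has simple, pairwise disjoint spectra. For one input these conditions imply uniform controllability~\cite{HS}. Hence $(A,B)$ is an interior point for $k\ge1$.

Finally, let $A(\sigma)=(2+\sin K\sigma)M$ with $K$ large. A simple real eigenvalue crosses some level more than $m$ times. This persists under $\mathrm C^0$-small perturbations and violates F1, so the controllable set is not dense.
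\end{proof}

\begin{proof}[Proof of item 2]
The pair
\[
A(\sigma)=\begin{bmatrix}6\sigma-3&1\\-1&0\end{bmatrix},\qquad B=I
\]
satisfies the hypotheses of Lemma~\ref{lem:robust}, since $\lambda+1/\lambda=6\sigma-3$. By Theorem~\ref{thm:graph}, controllable pairs are residual in a small neighborhood $\mathcal O$ of it.

Take $(A,B)\in\mathcal O$ with $A$ real-analytic; such pairs are dense. The discriminant of $\chi$ has two simple zeros, bounding an interval $\Sigma'$. Over $\Sigma'$, the eigenvalues $\lambda_1,\lambda_2$ trace an analytic Jordan curve $\gamma$, symmetric about $\R$. Let $\varphi$ map its interior conformally onto the unit disc, with $\varphi(\bar z)=\overline{\varphi(z)}$. It extends conformally across $\gamma$.

The symmetric function $\tau:=\varphi(\lambda_1)+\varphi(\lambda_2)$ is real-analytic in $\sigma$ near $\Sigma'$, and equals $\varphi+1/\varphi$ along $\gamma$. Its derivative is nonzero inside $\Sigma'$ because $\lambda_1'\ne0$. It is nonzero at the ends because $\tau^2-4=(\varphi(\lambda_1)-\varphi(\lambda_2))^2$ has simple zeros there. So $\tau$ is a coordinate near $\Sigma'$.

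Let $B_1,B_2$ be the rows of $B$. The left eigenvector $\xi=(\lambda-a_{22},a_{12})$ gives
\[
\xi B=\lambda B_1+(a_{12}B_2-a_{22}B_1).
\]
Since $a_{12}\ne0$, an arbitrarily small smooth change of $B$ makes $B_1$ and $a_{12}B_2-a_{22}B_1$ polynomials in $\tau$ on $\Sigma'$. For large $K$, the nonzero row $\varphi^K\xi B$ on $\gamma$ then extends holomorphically inside. By Cauchy's theorem, the functional
\[
f\mapsto\oint_\gamma\varphi^K\xi f(\sigma(\lambda))\,d\lambda
\]
annihilates every $A^kB$. It does not annihilate $(zI-A)^{-1}B$ for all $z\notin\Gamma$ inside $\gamma$. So the perturbed pair is not uniformly controllable.
\end{proof}

The unperturbed pair in this proof is itself uncontrollable, by the same argument with $\varphi(z)=z$. It is tame and satisfies condition-F, since $\xi B=(\lambda,1)$. Thus the perturbation in Theorem~\ref{thm:tame} cannot be omitted.

\section{Conclusions and Outlooks}\label{sec:concl}

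For generic smooth sparse ensembles over an interval, uniform controllability is decided by subensembles of size $m+1$ together with flooding. The flooding condition is generically redundant exactly when every strong component accessible from only one input is a cycle.

Two questions remain open. The necessity proof uses finite-order contact at the vertices, which we obtain from $\mathrm C^\infty$-genericity, so we have not established Theorem~\ref{thm:main} in spaces of finite smoothness. We have also not characterized the interior of $\V_*^\infty(G)$. By Proposition~\ref{prop:open}, robust controllability requires more than condition-F, even for generic pairs.

\section*{Appendix}

Fix $1\le p<\infty$ and equip $\Sigma$ with Lebesgue measure. A pair is $\mathrm L^p$-controllable if the columns of the $A^kB$ span a dense subspace of $\mathrm L^p(\Sigma,\R^n)$. Finitely many parameters no longer matter in this setting, and the generic criterion depends only on the labeled diagram.

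\medskip\noindent\textbf{Theorem A.}
\emph{Let $G$ satisfy condition-A. A generic pair in $\V^\infty(G)$ is $\mathrm L^p$-controllable if and only if the labels of each arc have a system of distinct representatives and flooding is complete.}

\begin{proof}
Take a pair as in Proposition~\ref{prop:gen}. The labels of $e$ have distinct representatives exactly when $E_e$ has full row rank.

Suppose that some $E_e$ does not. Choose a nonzero smooth row $y$ with $yE_e=0$, supported in a subarc whose images under the branches are disjoint. Formula~\eqref{eq:Lambda} then defines a nonzero annihilating functional with bounded density.

Suppose next that all ranks are full and flooding is incomplete. The derivatives $d\lambda/d\sigma$ along the branches are definable, so they grow at most polynomially at the vertices. In the proof of Proposition~\ref{prop:nec}, we can therefore choose the polynomial multiplier so that $\Lambda$ has bounded density. In both cases the pair is not $\mathrm L^p$-controllable.

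Conversely, suppose that all ranks are full and flooding is complete. The proof of Proposition~\ref{prop:suf} shows that every annihilating measure for $(A,Be^{\epsilon h})$ is supported on the finite set $\Sigma_0$. An absolutely continuous one is thus zero, and $(A,Be^{\epsilon h})$ is $\mathrm L^p$-controllable for small $\epsilon\ne0$. The $\mathrm L^p$-controllable pairs form a $G_\delta$ set, so the category argument in the proof of Theorem~\ref{thm:main} completes the proof.
\end{proof}

\end{document}
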